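# Lossy detection using random measurements: Exact capacity over all measurement functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Achievable rates for detection from sparse measurements are usually proved by drawing the measurement network at random. We determine the best rate such networks deliver when the measurement function, the pool size and the number of reads per pool are all optimized. The input is i.i.d. on a finite alphabet, the distortion is finite and additive, and the noise is discrete and memoryless. For random networks that measure each input \(d\) times, the capacity is given by Shannon's formula, with the test channel restricted to \(d\) conditionally i.i.d. looks at the input. For a growing number of i.i.d. measurements that treat the inputs symmetrically, whether sparse or dense, the test channel must be infinitely divisible. Both formulas have strong converses and are approached with bounded pools and local decoding. At every distortion strictly between the two extremes, the i.i.d. capacity is strictly below the Shannon limit. So is the regular capacity, once \(d\) is at least the size of the reconstruction alphabet.

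## I. INTRODUCTION

Pooled genetic screening, sensor networks and group testing all ask for an approximate reconstruction of a discrete vector from noisy functions of its entries. The standard analysis imitates random coding: it fixes a measurement function and connects the measurements to the inputs at random. Rachlin, Negi and Khosla [2] did this with independently chosen connections. Narayanaswamy, Negi and Khosla [1] treated location-regular networks, in which every input is measured equally often. Both obtain lower bounds on capacity for arbitrary measurement functions. This leaves two questions. How well can a random network perform with the best measurement function? And does regularity improve that limit?

Earlier results address particular functions or particular sparsities. Fano-type upper bounds for linear measurements appear in [3]. For a fixed sparse observation rule, Montanari [4] related posterior marginals to density evolution, and Coja-Oghlan et al. [5] computed the mutual information under symmetry and convexity hypotheses. Ancheta showed that linear encoders of fair bits cannot beat time sharing (see [6]). Mazumdar and Pal [7] gave converses for nonlinear queries of bounded size. Bounds of the latter kind cover all networks, including block codes, so their gap to the Shannon limit must vanish as the queries grow. Kipnis and Reeves [8] showed that random spherical quantization acts like Gaussian noise, an instance of the phenomenon studied here. We know of no earlier converse that is tight over all measurement functions for these ensembles.

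We outline the model in order to state the results. There are \(k\) inputs drawn i.i.d. from \(P\), and \(n\) measurements. Each measurement applies a function to its pool of inputs and produces \(m\) symbols, called *reads*. Every read passes through a channel of capacity \(C>0\). The rate is \(R=k/(nm)\) inputs per read. The error probability \(P_e\) is the probability that the average distortion is at least \(D\), averaged over the network.

A *test channel* \(E\) is a channel whose input is a single \(V\sim P\). Write \(I(E)\) for its mutual information and \(\rho(E)\) for the least expected distortion of an estimate based on its output. Call \(E\) *\(d\)-divisible* if it is equivalent to observing \(d\) conditionally i.i.d. outputs of some channel \(K\). Call it *infinitely divisible* if this holds for every \(d\). Denote these classes by \(\mathcal E_d\) and \(\mathcal E_\infty\), and put

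\[
I_d(D)=\min\{I(E):E\in\mathcal E_d,\ \rho(E)\le D\},\qquad 1\le d\le\infty. \tag{1}
\]

Thus \(I_1\) is Shannon's rate-distortion function. Throughout, \(D\) lies strictly between the distortion \(D_{\min}\) attainable with full knowledge of the input and the distortion \(D_{\max}\) attainable with none.

**Theorem 1.1: Capacity of random location-regular measurements.** Fix \(d\ge1\), and draw the network from the socket ensemble in which each input is measured \(d\) times.

(a) For every \(R<C/I_d(D)\), some fixed pool size, number of reads and measurement function give rate at least \(R\) and \(P_e\to0\). The decoder makes a fixed number of local passes.

(b) If \(\liminf k/(nm)>C/I_d(D)\), then \(P_e\to1\) for every decoder. This holds even if the pool size, the number of reads and the measurement function vary with \(k\).

**Theorem 1.2: Capacity of i.i.d. measurements.**

(a) Every \(R<C/I_\infty(D)\) is achievable, in the sense of Theorem 1.1(a), in the sparse irregular ensemble of [2].

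(b) Let the measurements be i.i.d. random functions of the whole input vector, with a law invariant under permutations of the inputs. If \(n\to\infty\) and \(\liminf k/(nm)>C/I_\infty(D)\), then \(P_e\to1\) for every decoder.

**Theorem 1.3: Comparison with the Shannon limit.** We have \(I_1(D)\le I_d(D)\le I_\infty(D)\), and \(I_d(D)\to I_\infty(D)\) as \(d\to\infty\). If \(d=\infty\), or if \(d\) is at least the size of the reconstruction alphabet, then \(I_d(D)>I_1(D)\).

**Interpretation of the results**: Random wiring prevents the measurements of an input from coordinating what they say about it. Whatever they compute, their combined effect on the posterior of that input is that of independent, identically distributed looks. This is the only loss that random wiring causes.

Once the function is optimized, a regular ensemble of any degree is therefore at least as good as every design in Theorem 1.2(b). Those designs include Bernoulli pooling and quantized projections on i.i.d. random vectors. None of them approaches the Shannon limit, however large the pools or nonlinear the function. The converses apply to every \(m\), including \(m=1\). The achievability proofs use many reads per pool.

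Section II gives the model and the facts we need about test channels. Section III proves Theorems 1.1 and 1.2. Section IV proves Theorem 1.3 and evaluates the loss in two examples.

## II. MODEL DESCRIPTION

### A. Problem Statement

**Model**: The inputs \(V_1,\dots,V_k\) are i.i.d. with a law \(P\) of full support on a finite set \(\mathcal V\). Reads pass independently through a channel \(W\) with finite alphabets \(\mathcal X,\mathcal Y\). We write \(Y_u\in\mathcal Y^m\) for the noisy output of measurement \(u\). This is the noise model of [1] with alphabet \(\mathcal X^m\) and channel \(W^{\otimes m}\). Logarithms are natural, and \(\|\cdot\|\) is the \(\ell_1\) norm.

**Ensembles**: The network is independent of the inputs and known to the decoder.

- In the *regular ensemble*, each measurement has \(c\) ordered sockets and applies \(\Psi:\mathcal V^c\to\mathcal X^m\) to their values. The \(nc=dk\) sockets are dealt uniformly at random to the inputs, \(d\) to each. The function is chosen before the wiring.
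- In the *irregular ensemble*, each socket instead picks an input independently and uniformly.
- In a *symmetric i.i.d. design*, measurement \(u\) applies a random function \(F_u:\mathcal V^k\to\mathcal X^m\). The \(F_u\) are i.i.d., and their law is unchanged by permuting the arguments. The irregular ensemble is a special case.

**Decoder**: The decoder outputs \(\hat V_1,\dots,\hat V_k\) in a finite set \(\hat{\mathcal V}\). For a distortion \(\rho:\mathcal V\times\hat{\mathcal V}\to[0,\infty)\),

\[
P_e=\Pr\Big\{\frac1k\sum_i\rho(V_i,\hat V_i)\ge D\Big\}.
\]

Here \(D_{\min}=\mathbb E\min_z\rho(V,z)\) and \(D_{\max}=\min_z\mathbb E\rho(V,z)\).

### B. Test channels

Let \(\nu\) be the posterior of \(V\) given the output of \(E\). Then

\[
I(E)=\mathbb E\,D_{KL}(\nu\|P),\qquad \rho(E)=\mathbb E\min_z\sum_v\nu(v)\rho(v,z).
\]

Two channels are equivalent if \(\nu\) has the same law under both. Test channels are thus identified with the probability measures on the simplex that have mean \(P\). This set is weakly compact, \(I\) and \(\rho\) are continuous on it, and channels with finite output are dense.

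For a probability vector \(\alpha\) on \(\mathcal V\), the *Hellinger transform* is

\[
h_E(\alpha)=\mathbb E\prod_{v:\alpha_v>0}\big(\nu(v)/P(v)\big)^{\alpha_v}\in[0,1].
\]

We use three standard facts [11], [12]:

- The transform determines \(E\).
- Weak convergence is equivalent to pointwise convergence of transforms.
- For conditionally independent observations, \(h_{E\otimes E'}=h_Eh_{E'}\).

Let \(\mathrm{Poi}(\lambda,K)\) consist of a Poisson\((\lambda)\) number of conditionally independent looks through \(K\). Its transform is \(\exp(-\lambda(1-h_K))\). The next two lemmas adapt Le Cam's theory of infinitely divisible experiments [11].

**Lemma 2.1**: Each \(\mathcal E_d\) is compact. The class \(\mathcal E_\infty\) is the closure of the channels \(\mathrm{Poi}(\lambda,K)\), and it contains every limit of channels \(E_j\in\mathcal E_{d_j}\) with \(d_j\to\infty\). Each \(I_d\), \(1\le d\le\infty\), is continuous on \((D_{\min},\infty)\).

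*Proof:* The map \(K\mapsto K^{\otimes d}\) is continuous, which gives compactness. Also \(\mathrm{Poi}(\lambda,K)=\mathrm{Poi}(\lambda/d,K)^{\otimes d}\). If \(K_j^{\otimes d_j}\to E\) with \(d_j\to\infty\), then \(\mathrm{Poi}(d_j,K_j)\to E\), because \((1-x)^d-e^{-dx}\to0\) uniformly on \([0,1]\). This proves the claims about \(\mathcal E_\infty\).

The function \(I_d\) is nonincreasing, and compactness makes it right-continuous. For left-continuity, add to \(E\) an independent look that reveals \(V\) with probability \(\delta\) and is otherwise erased. This look is infinitely divisible. It changes the distortion to \((1-\delta)\rho(E)+\delta D_{\min}\) and adds at most \(\delta\ln|\mathcal V|\) to the information. ∎

For \(E=K_1\otimes\dots\otimes K_L\) and \(A\subseteq[L]\), let \(\nu^A\) be the posterior when the factors in \(A\) are deleted.

**Lemma 2.2**: For every \(\eta>0\) there is an \(r\) with the following property. If \(L\ge r\) and

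\[
\max_{|A|=r}\mathbb E\|\nu-\nu^A\|_2^2\le 1/r, \tag{2}
\]

then some \(E'\in\mathcal E_\infty\) has \(|I(E')-I(E)|\le\eta\) and \(|\rho(E')-\rho(E)|\le\eta\).

*Proof:* Suppose there are counterexamples with \(r\to\infty\). We may assume that they converge to a channel \(E_*\). Let \(E'\) take an independent Poisson\((1)\) number of looks through each \(K_g\). It suffices to show that \(E'\to E_*\).

Fix \(\alpha\) and put \(x_g=1-h_{K_g}(\alpha)\), so that \(h_{E'}(\alpha)=\exp(-\sum_g x_g)\). Consider any subsequence on which \(\sum_g x_g\to\sigma\in[0,\infty]\). If \(\sigma=\infty\), both \(h_E(\alpha)\) and \(h_{E'}(\alpha)\) tend to zero.

Otherwise let \(A\) index the \(r\) largest \(x_g\). The remaining \(x_g\) tend to zero uniformly. By (2), deleting \(A\) does not change the limit channel, so

\[
h_{E_*}(\alpha)=\lim\prod_{g\notin A}(1-x_g)=\lim\exp\Big(-\sum_{g\notin A}x_g\Big)>0.
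\]

The full product has the same limit. Hence \(\sum_{g\in A}x_g\to0\), and \(h_{E_*}(\alpha)=e^{-\sigma}=\lim h_{E'}(\alpha)\). ∎

## III. ANALYSIS

**Outline**: Section III-A realizes any divisible test channel at a cost equal to its mutual information. Section III-B shows that random wiring forces the posterior marginals to look like those of a product channel. Section III-C deduces the regular converse. Section III-D shows that, for i.i.d. measurements, every small set of factors in the product is negligible.

### A. Achievability by decoding in stages

Binning conditionally independent descriptions is familiar from multiple description coding [10]. Here a single function must serve every measurement, without knowing the wiring. We arrange this by splitting each pool into stages.

In the regular case put \(\lambda=d\) and \(E=K^{\otimes d}\). In the irregular case let \(nc/k\to\lambda\) and \(E=\mathrm{Poi}(\lambda,K)\). By Lemma 2.1, we can choose \(K\) with finite output alphabet \(\mathcal Z\), and \(\lambda\) in the irregular case, so that \(\rho(E)<D\) and \(I(E)\) is arbitrarily close to \(I_d(D)\) or \(I_\infty(D)\), respectively.

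**The total cost**: Let \(S_t\) be a list of conditionally independent looks at \(V\) through \(K\). Its length is Binomial\((d-1,t)\) in the regular case and Poisson\((\lambda t)\) in the irregular case. Let \(Z\) be one more look.

Let \(a(t)\) be the information that remains in \(E\) when each look is kept with probability \(t\). Differentiating the binomial or Poisson weights gives \(a'(t)=\lambda I(V;Z|S_t)\), as in the area theorem [14]. This derivative is nonincreasing and at most \(\lambda\ln|\mathcal V|\). Hence, for every integer \(Q\ge1\),

\[
\frac\lambda Q\sum_{\ell=0}^{Q-1}I(V;Z|S_{\ell/Q})\le I(E)+\frac{\lambda\ln|\mathcal V|}{Q}. \tag{3}
\]

**The component codes**: We use the Wyner–Ziv construction [9], [13, Sec. 11.3], followed by a channel code. Let \((V_j,S_j)\) be i.i.d. copies of a pair \((V,S)\), and let \(Z\) be obtained from \(V\) through \(K\). For each \(\delta>0\), the construction gives a length \(b\), a map \(f:\mathcal V^b\to\mathcal Z^b\) and an encoder of \(V^b\) such that:

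1. the encoder uses \(W\) at most \(b(I(V;Z|S)+\delta)/C\) times;
2. a receiver that knows \(S^b\) recovers \(f(V^b)\) with probability at least \(1-\delta\);
3. for a uniform position \(j\), the law of \((V_j,f_j(V^b))\) is within \(\delta\) of \(P\times K\).

A countable alphabet for \(S\) is handled by merging rare values.

**The measurement function**: Divide the sockets of a pool into \(Q\) equal stages, numbered \(0,\dots,Q-1\). Divide stage \(\ell\) into blocks of length \(b_\ell\), each encoded with the same component code. The function \(\Psi\) concatenates the resulting reads.

The decoder processes stage 0 of all pools, then stage 1, and so on. Decoding a block assigns a symbol of \(\mathcal Z\) to each of its sockets. The side information for a socket is the list of symbols assigned, in earlier stages, to sockets of the same input.

As \(k\to\infty\), the graph of inputs and blocks converges locally to a tree. In this tree each socket of an input has an independent uniform stage and a uniform position in its block. The pairs (value, side information) in a stage-\(\ell\) block depend on disjoint subtrees, so they are i.i.d. Their law depends only on the codes of earlier stages. We can therefore choose the codes in order, each for its actual side information, decoding errors included. Finally we take \(c/Q\) to be a common multiple of the \(b_\ell\).

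**Performance**: Fix \(Q\) and let \(\delta\to0\). On the tree, the *encoded* symbols at the sockets of an input are conditionally independent given its value. By property 3, their conditional laws tend to \(K\).

By property 2, at most a fraction \(\lambda\delta\) of the inputs have a wrongly decoded socket. Degrees have a finite second moment, so by Cauchy–Schwarz these inputs carry a vanishing fraction of the sockets of each stage. The law of (value, side information) in stage \(\ell\) therefore tends to that of \((V,S_{\ell/Q})\) in total variation.

Since \(\mathcal V\) is finite, conditional entropies of \(V\) are continuous in total variation. By (3), the number of reads per input is at most

\[
\frac{I(E)+\lambda\ln|\mathcal V|/Q}{C}+o_\delta(1).
\]

Estimate each input by applying the optimal rule for \(E\) to its decoded symbols. The limiting mean distortion is \(\rho(E)+o_\delta(1)<D\). Each estimate depends on a neighborhood of bounded radius, and the neighborhoods of two random inputs are asymptotically independent. Chebyshev's inequality gives \(P_e\to0\). Taking \(Q\) large and then \(\delta\) small proves Theorems 1.1(a) and 1.2(a). ∎

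### B. Posterior marginals under random wiring

Both converses use the following *shuffled model*. There are \(L\) groups, each with \(dk\) sockets. Independently in each group, the sockets are dealt uniformly into ordered \(d\)-tuples, one for each input. Let \(B_i\) list the \(s=dL\) sockets of input \(i\), and let \(U\) be the vector of socket values.

The decoder sees the wiring \(B\) and an observation \(O\) that is conditionally independent of \((V,B)\) given \(U\). Nothing else is assumed about \(O\) in this subsection. The regular ensemble is the case \(L=1\), \(O=Y\). The pairs \(\xi_i=(V_i,B_i)\) are exchangeable given \(O\).

**Hiding a few connections**: Fix \(0<\varepsilon<1/2\) and put \(\Theta=\lfloor\varepsilon k\rfloor\). Independently of everything else, choose \(\theta\) uniformly in \(\{0,\dots,\Theta-1\}\) and \(M\) uniformly in \(\{M_0+1,\dots,2M_0\}\). We always condition on \(M\) and \(\theta\). Let \(T=T_\theta\) be the last \(\theta\) inputs, and set

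\[
\mathcal F=\sigma(O,B,V_T),\qquad \mathcal G=\sigma\big(O,(B_i)_{i>M},V_T\big).
\]

Thus \(\mathcal G\) knows which sockets belong to the first \(M\) inputs, but not how these inputs share them. We call those inputs and sockets *hidden*. Define

\[
\mu_i=\mathrm{Law}(V_i\,|\,\mathcal F),\qquad \Gamma=\mathrm{Law}(\xi_1\,|\,\mathcal G).
\]

From now on \(o(1)\) denotes a quantity whose mean absolute value vanishes when first \(k\to\infty\) and then \(M_0\to\infty\), with \(d,L,\varepsilon\) fixed. The first lemma applies the pinning argument of [4], [15] three times.

**Lemma 3.1**:

\[
\big\|\mathrm{Law}(\xi_1,\dots,\xi_{s+1}|\mathcal G)-\Gamma^{\otimes(s+1)}\big\|=o(1), \tag{4}
\]
\[
\|\mu_1-\Gamma(\cdot\,|B_1)\|=o(1), \tag{5}
\]
\[
\|\mathrm{Law}(V_1,V_2|\mathcal F)-\mu_1\otimes\mu_2\|=o(1). \tag{6}
\]

*Proof:* By Pinsker's inequality it suffices to bound the corresponding mean divergences.

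Put \(\mathsf H(M,\theta)=H(\xi_1|\mathcal G)\). The hidden sockets are known, so \(0\le\mathsf H\le \mathsf H_*:=\ln|\mathcal V|+s\ln(2dM_0)\). Revealing \(\xi_1,\dots,\xi_j\) leaves \(M-j\) hidden inputs and \(\theta+j\) known values. The divergence in (4) is therefore

\[
\sum_{j=1}^s\big[\mathsf H(M,\theta)-\mathsf H(M-j,\theta+j)\big].
\]

When we average over the rectangle of values of \((M,\theta)\), all but boundary terms cancel. The average is at most \(s^2\mathsf H_*(1/M_0+1/\Theta)=o(1)\).

The divergence in (5) is \(I(V_1;B_2,\dots,B_M\,|\,\mathcal G,B_1)\). Exchange input 1 with input \(k-\theta\) and sum over \(\theta\). By the chain rule, the sum is at most the entropy of \(B_2,\dots,B_M\) given all other \(B_i\). That entropy is at most \(L\ln((dM)!)\), so the average over \(\theta\) vanishes.

The divergence in (6) is \(I(V_1;V_2|\mathcal F)\). In the same way, its sum over \(\theta\) is at most \(H(V_1)\). ∎

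**Exchanging sockets**: Equation (4) says that different inputs are nearly independent. The key step transfers this to different sockets of one input. It works because \(O\) cannot detect an exchange of two sockets that carry the same value.

**Lemma 3.2**: There are \(\mathcal G\)-measurable channels \(K_g\), from \(\mathcal V\) to the hidden sockets of group \(g\), such that

\[
E=K_1^{\otimes d}\otimes\dots\otimes K_L^{\otimes d}
\]

satisfies \(\|\Gamma-P\times E\|=o(1)\). If \(\nu(b)\) is the posterior under \(E\) at output \(b\), then \(\|\mu_1-\nu(B_1)\|=o(1)\).

*Proof:* Given \(\mathcal G\) and \(U\), all compatible values of \((\xi_i)_{i\le M}\) are equally likely. Indeed, they have the same prior probability and give the same law to \(O\).

Let \(N_v\) be the number of hidden inputs with value \(v\). Let \(\mathsf U_v\) be the uniform law on lists that contain, from each group, \(d\) distinct hidden sockets of value \(v\). Form a list \(B^*\) by taking its \(p\)-th entry from \(B_p\), for \(p=1,\dots,s\). Then

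\[
\Pr\{V_1=v,\ B_1=\cdot\,|\,\mathcal G,U\}=\frac{N_v}{M}\,\mathsf U_v,
\]
\[
\Pr\{V_1=\dots=V_s=v,\ B^*=\cdot\,|\,\mathcal G,U\}=\frac{(N_v)_s}{(M)_s}\,\mathsf U_v,
\]

where \((x)_s\) is the falling factorial. Since \(N_v\) is Binomial\((M,P(v))\), the two coefficients are \(P(v)+o(1)\) and \(P(v)^s+o(1)\). Average over \(U\) and apply (4). With errors measured in \(\ell_1\) over \(b\),

\[
\begin{aligned}
\Gamma(v,b)&=P(v)^{1-s}\Pr\{V_1=\dots=V_s=v,\ B^*=b\,|\,\mathcal G\}+o(1)\\
&=P(v)^{1-s}\prod_{p=1}^s\Gamma\{V_1=v,\ B_1(p)=b_p\}+o(1).
\end{aligned}
\]

Let \(K_g(\cdot|v)\) be the law under \(\Gamma\) of \(B_1(p)\) given \(V_1=v\), for a position \(p\) in group \(g\). By symmetry it is the same for all \(d\) such positions. As \(\Gamma\{V_1=v\}=P(v)+o(1)\), the first claim follows.

The mean under \(\Gamma\) of \(\|\Gamma(\cdot|B_1)-\nu(B_1)\|\) is at most \(2\|\Gamma-P\times E\|\). Together with (5), this gives the second claim. ∎

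Write \(\langle\eta_i\rangle\) for the average of a sequence over \(i\notin T\). Write \(\mathbb E_E\) for expectation under \(P\times E\), with the random channel \(E\) held fixed.

**Lemma 3.3**: Let \((\eta_i)_{i\notin T}\) be uniformly bounded and exchangeable. Suppose \(\eta_i=f(\xi_i)+o(1)\) uniformly for \(i\le M\), where \(f\) is a uniformly bounded \(\mathcal G\)-measurable function. Then \(\langle\eta_i\rangle=\mathbb E_Ef+o(1)\). In particular, for every continuous \(\phi\),

\[
\langle\phi(V_i,\mu_i)\rangle=\mathbb E_E\,\phi(V,\nu)+o(1). \tag{7}
\]

*Proof:* By exchangeability, \(\langle\eta_i\rangle\) differs from \(M^{-1}\sum_{i\le M}\eta_i\) by \(O(M^{-1/2})\) in mean. Replace \(\eta_i\) by \(f(\xi_i)\) in the latter average. By (4), its conditional variance given \(\mathcal G\) is \(o(1)\). Its conditional mean is \(\int f\,d\Gamma=\mathbb E_Ef+o(1)\). Equation (7) follows from Lemma 3.2 and the uniform continuity of \(\phi\). ∎

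### C. The converse for regular networks

We now relate \(E\) to the number of reads and to the distortion.

**Lemma 3.4**: Suppose \(O\) consists of \(nm=O(k)\) reads through \(W\), possibly together with measurement functions drawn independently of \((V,B)\). For every decoder, with probability \(1-o(1)\),

\[
(1-\varepsilon)^2I(E)\le\frac{nmC}{k}+\varepsilon,\qquad
\frac1k\sum_i\rho(V_i,\hat V_i)\ge(1-\varepsilon)\rho(E)-\varepsilon. \tag{8}
\]

*Proof:* We use the change of measure from Wolfowitz's strong converse. Let \(q\) be the capacity-achieving output law of \(W\), so that \(D_{KL}(W(\cdot|x)\|q)\le C\) for all \(x\) [16]. Let \(\Lambda_0\) be the product of \(W(y|x)/q(y)\) over all reads. Given the channel inputs, \(\ln\Lambda_0\) has mean at most \(nmC\) and variance \(O(k)\).

Put

\[
\phi(v,\mu)=\ln\Big((1-\varepsilon)\frac{\mu(v)}{P(v)}+\varepsilon\Big),\qquad
\Lambda=\prod_{i\notin T}e^{\phi(V_i,\mu_i)}.
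\]

Each \(\mu_i\) is a function of the network, the noisy reads and \(V_T\); define it arbitrarily on impossible data. If the noisy reads were instead drawn from \(q\), independently of everything else, \(\Lambda\) would have mean one. Under the true law this gives \(\mathbb E[\Lambda/\Lambda_0]\le1\). By the Markov and Chebyshev inequalities, \(\ln\Lambda\le nmC+k^{2/3}\) with probability tending to one.

Concavity of the logarithm gives \(\mathbb E_E\phi\ge(1-\varepsilon)I(E)\). Since \(k-\theta\ge(1-\varepsilon)k\), equation (7) yields the first inequality.

The estimates \(\hat V_i\) are \(\mathcal F\)-measurable. By (6) and exchangeability, the conditional variance of \(\langle\rho(V_i,\hat V_i)\rangle\) given \(\mathcal F\) is \(o(1)\). By (7), its conditional mean is at least

\[
\Big\langle\min_z\sum_v\mu_i(v)\rho(v,z)\Big\rangle=\rho(E)+o(1).
\]

The inputs in \(T\) contribute nonnegative distortion, so the second inequality follows. ∎

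*Proof of Theorem 1.1(b):* Put \(\kappa=\limsup nmC/k<I_d(D)\). By Lemma 2.1 there is a \(D'>D\) with \(I_d(D')>\kappa\). Choose \(\varepsilon\) so that

\[
(1-\varepsilon)^2I_d(D')>\kappa+2\varepsilon,\qquad (1-\varepsilon)D'-\varepsilon>D.
\]

With \(L=1\), the channel \(E=K_1^{\otimes d}\) is \(d\)-divisible. For large \(k\), the first part of (8) forces \(I(E)<I_d(D')\), and hence \(\rho(E)>D'\). The second part then gives distortion above \(D\). Since \(P_e\) does not depend on \(M_0\), we conclude that \(P_e\to1\). ∎

### D. The converse for i.i.d. measurements

Fix \(L\). By adding fewer than \(L\) measurements, which the decoder may ignore, we can assume that \(L\) divides \(n\). This does not change the limiting rate, because \(n\to\infty\).

Split the measurements into \(L\) equal groups, and feed each group an independently and uniformly permuted copy of the input. By symmetry of the design, the composed functions are again i.i.d. with the original law. Posteriors depend only on these composed functions and their outputs. We thus have a shuffled model with \(d=1\), and Lemma 3.2 gives \(E=K_1\otimes\dots\otimes K_L\). These factors need not be equal. We show that no small set of them matters.

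**Lemma 3.5**: Suppose \(\kappa=\limsup nmC/k<\infty\). For fixed \(r\le L\),

\[
\mathbb E\max_{|A|=r}\mathbb E_E\|\nu-\nu^A\|_2^2\le\frac{4r\kappa}{\varepsilon L}+o(1). \tag{9}
\]

*Proof:* Let \(\mathcal D^A\) consist of the composed functions and their noisy outputs in the groups outside \(A\). Put \(\mu_i^A=\mathrm{Law}(V_i|\mathcal D^A,V_T)\), so that \(\mu_i^\emptyset=\mu_i\).

*Step 1: Reduction to posterior marginals.* Apply (5) to the model with the groups in \(A\) removed. For \(i\le M\), it gives \(\mu_i^A=\psi^A(B_i)+o(1)\), where \(\psi^A\) is \(\mathcal G\)-measurable and ignores the sockets in those groups. Among all functions that ignore these sockets, \(\nu^A\) is the best mean-square approximation to \(\nu\). Lemma 3.3 therefore gives

\[
\mathbb E_E\|\nu-\nu^A\|_2^2\le\mathbb E_E\|\nu-\psi^A\|^2=\big\langle\|\mu_i-\mu_i^A\|^2\big\rangle+o(1). \tag{10}
\]

*Step 2: A short window.* Let \(w=\lceil k/n^{1/4}\rceil\). Since \(n\to\infty\) and \(n=O(k)\), we have \(w\to\infty\) and \(w=o(k)\). Let \(J=T_{\theta+w}\setminus T_\theta\), and reveal the inputs in \(J\) in decreasing order. Let \(\tilde\mu_j^A\) be the posterior of \(V_j\) given \(\mathcal D^A\) and all inputs revealed before it, including \(V_T\).

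The entropy \(e(t)=H(V_1|\mathcal D^A,V_{T_t})\) is nonincreasing in \(t\). By exchangeability, the mean divergence of \(\tilde\mu_j^A\) from \(\mu_j^A\) is at most \(e(\theta)-e(\theta+w)\). Its average over \(\theta\) is at most \(w\ln|\mathcal V|/\Theta\to0\). Exchangeability also lets us replace \(\langle\cdot\rangle\) by the average over \(J\). Thus

\[
\big\langle\|\mu_i-\mu_i^A\|^2\big\rangle=\frac1w\sum_{j\in J}\|\tilde\mu_j^\emptyset-\tilde\mu_j^A\|^2+o(1). \tag{11}
\]

*Step 3: A likelihood ratio.* Define

\[
\Delta^A=\ln\frac{\Pr(V_J|\mathcal D^\emptyset,V_T)}{\Pr(V_J|\mathcal D^A,V_T)},\qquad
\beta_j^A=\sum_v\sqrt{\tilde\mu_j^\emptyset(v)\,\tilde\mu_j^A(v)}.
\]

The variable \(\Xi^A=e^{-\Delta^A/2}/\prod_{j\in J}\beta_j^A\) is a product of factors with conditional mean one. So \(\mathbb E\,\Xi^A=1\), and Jensen's inequality gives \(\mathbb E\max_A\ln\Xi^A\le r\ln L\). The standard bound \(\beta_j^A\le\exp(-\|\tilde\mu_j^\emptyset-\tilde\mu_j^A\|^2/8)\) then gives

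\[
\mathbb E\max_A\sum_{j\in J}\|\tilde\mu_j^\emptyset-\tilde\mu_j^A\|^2\le4\,\mathbb E\max_A\Delta^A+8r\ln L. \tag{12}
\]

*Step 4: Removing the maximum.* Given the input vector \(V\), the measurements are i.i.d. Hence \(\mathbb E[\Delta^A|V,\theta]\) is the same for all \(A\) of size \(r\).

By Bayes' rule, omitting measurement \(u\) changes \(\ln\Pr(V_J|\mathcal D^A,V_T)\) by a difference of two log conditional probabilities of \(Y_u\). Each has second moment \(O(m^2)\), since \(Y_u\) takes at most \(|\mathcal Y|^m\) values. The same holds with \(\mathcal D^\emptyset\) in place of \(\mathcal D^A\).

For a function \(f\) of independent variables, the Efron–Stein inequality [17] states that \(\mathrm{Var}f\le\sum_u\mathbb E(f-f_u)^2\) whenever \(f_u\) does not depend on the \(u\)-th variable. It gives

\[
\mathbb E\,\mathrm{Var}(\Delta^A|V,\theta)=O(nm^2)=O(k^2/n)=o(w^2).
\]

There are boundedly many sets \(A\). For any one of them, \(A_0\), we get \(\mathbb E\max_A\Delta^A\le\mathbb E\Delta^{A_0}+o(w)\).

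Finally, put \(\iota_t=I(V_{k-t};\mathcal D^\emptyset\,|\,\mathcal D^{A_0},V_{T_t})\). The chain rule gives

\[
\mathbb E[\Delta^{A_0}|\theta]=\sum_{t=\theta}^{\theta+w-1}\iota_t,\qquad
\sum_{t=0}^{k-1}\iota_t=I(V;\mathcal D^\emptyset|\mathcal D^{A_0})\le\frac{r\,nmC}{L}.
\]

Averaging over \(\theta\) yields \(\mathbb E\Delta^{A_0}\le w\,r\,nmC/(L\Theta)\). Combining this with (10)–(12) proves (9). ∎

*Proof of Theorem 1.2(b):* Here \(\kappa<I_\infty(D)\). Choose \(D'>D\) and \(\varepsilon>0\) so that

\[
(1-\varepsilon)^2\big(I_\infty(D')-\varepsilon\big)>\kappa+2\varepsilon,\qquad (1-\varepsilon)(D'-\varepsilon)-\varepsilon>D.
\]

Take \(r\) from Lemma 2.2 with \(\eta=\varepsilon\), and let \(L\ge r\). By Lemmas 3.4 and 3.5 and Markov's inequality, both (2) and (8) hold with probability at least \(1-4r^2\kappa/(\varepsilon L)-o(1)\).

On this event, for large \(k\), the channel \(E'\in\mathcal E_\infty\) of Lemma 2.2 satisfies \(I(E')\le I(E)+\varepsilon<I_\infty(D')\). So \(\rho(E')>D'\), and hence \(\rho(E)>D'-\varepsilon\). By (8), the distortion exceeds \(D\). Therefore \(\liminf P_e\ge1-4r^2\kappa/(\varepsilon L)\), and we let \(L\to\infty\). ∎

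## IV. SOME RESULTS

**The gap to the Shannon limit**: We first prove Theorem 1.3. The inclusions \(\mathcal E_\infty\subseteq\mathcal E_d\subseteq\mathcal E_1\) give the ordering. By Lemma 2.1, every limit point of minimizers in (1), as \(d\to\infty\), is infinitely divisible. Hence \(I_d(D)\to I_\infty(D)\).

For strictness we use the dual form of the rate-distortion function [16, Thm. 9.4.1]. Since \(D>D_{\min}\), there are a finite \(\tau\ge0\) and positive numbers \(\omega(v)\) such that \(I_1(D)=\mathbb E\ln\omega(V)-\tau D\) and each vector

\[
\Pi_z(v)=P(v)\,\omega(v)\,e^{-\tau\rho(v,z)}
\]

has total mass at most one.

Suppose \(E=K^{\otimes d}\) has \(I(E)=I_1(D)\) and \(\rho(E)\le D\). If \(\hat V\) is its optimal estimate, then

\[
\mathbb E\sum_v\nu(v)\ln\frac{\nu(v)}{\Pi_{\hat V}(v)}=I(E)-\mathbb E\ln\omega(V)+\tau\rho(E)\le0.
\]

So \(\nu=\Pi_{\hat V}\) almost surely. The posterior therefore has full support and takes at most \(|\hat{\mathcal V}|\) values.

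Full support makes the laws \(K(\cdot|v)\) mutually absolutely continuous. Since \(D<D_{\max}\), we have \(I(E)>0\), so some log likelihood ratio of \(K\) is nonconstant. A sum of \(d\) independent copies of it has at least \(d+1\) points in its support. This sum is a function of \(\nu\), so \(d<|\hat{\mathcal V}|\). That proves strictness for finite \(d\ge|\hat{\mathcal V}|\), and the ordering extends it to \(d=\infty\). ∎

**Fair bits**: For binary reconstruction, the gap is already present at \(d=2\). At low information rates we can compute it exactly.

**Proposition 4.1**: For fair bits under Hamming distortion, as \(D\uparrow1/2\),

\[
\frac{I_2(D)}{I_1(D)}\to\frac{32}{27},\qquad
\frac{32}{27}\le\liminf\frac{I_\infty(D)}{I_1(D)}\le\limsup\frac{I_\infty(D)}{I_1(D)}\le\frac e2.
\]

*Proof:* Recall that \(I_1(D)\sim(1-2D)^2/2\). Write \(K(dz|\pm1)=(1\pm\zeta(z))\,\pi(dz)\), where \(\pi\) is the output law of \(K\). Let \(\zeta,\zeta'\) be independent under \(\pi\). They have mean zero; put \(\sigma^2=\mathbb E\zeta^2\). For \(E=K^{\otimes2}\), direct calculation and Pinsker's inequality give

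\[
1-2\rho(E)=\mathbb E|\zeta+\zeta'|,\qquad
I(E)\ge\frac12\,\mathbb E\frac{(\zeta+\zeta')^2}{1+\zeta\zeta'}\ge\sigma^2-\sigma^4,
\]

where the last step uses \(1/(1+x)\ge1-x\). Also \(I(E)\ge I(K)\ge\sigma^2/2\), so \(\sigma\to0\) whenever \(I(E)\to0\).

Put \(g(x)=\Pr\{x+\zeta'>0\}\). Take many independent copies of \(\zeta\) as vertices, and join two when their sum is positive. The normalized degrees of this graph have limiting law that of \(g(\zeta)\).

Ahlswede and Katona [18] proved that, for given numbers of vertices and edges, the sum of squared degrees is maximized by a quasi-complete graph or the complement of one. A quasi-complete graph is a clique plus one partly joined vertex and isolated vertices. Hence \(\mathrm{Var}\,g(\zeta)\le\max_x(x^3-x^4)=27/256\), and

\[
\mathbb E|\zeta+\zeta'|=4\,\mathrm{Cov}(\zeta,g(\zeta))\le\frac{3\sqrt3}{4}\,\sigma.
\]

It follows that \(I_2(D)\ge(16/27-o(1))(1-2D)^2\), where \(o(1)\) now refers to \(D\uparrow1/2\). For a matching channel, let \(\zeta\) equal \(3\delta\) with probability \(1/4\) and \(-\delta\) otherwise. Then \(1-2\rho(E)=9\delta/4\) and \(I(E)\sim3\delta^2\).

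The lower bound for \(I_\infty\) follows from \(I_\infty\ge I_2\). For the upper bound, observe a Poisson variable with mean \((1\pm\delta)/2\). This channel is infinitely divisible, with \(1-2\rho(E)\sim\delta e^{-1/2}\) and \(I(E)\sim\delta^2/4\). ∎

**Detection of rare alleles**: The loss can also be very small. In the screening problem of [1], an error is a confusion between a normal individual and one with an alternate allele. Let \(p\le1/2\) be the fraction who have such an allele, let \(0<D<p\), and let \(h_b\) be the binary entropy function.

Consider the channel that flags each such individual with probability \(1-D/p\) and never flags a normal one. For every \(d\), it is equivalent to \(d\) independent looks of the same kind, so it is infinitely divisible. Hence, for \(1\le d\le\infty\),

\[
h_b(p)-h_b(D)\le I_d(D)\le h_b(p-D)-p\,h_b(D/p).
\]

At \(p=0.1\) and \(D=0.01\), the two sides are \(0.3882\) and \(0.3896\) bits. For these parameters, the capacity of every regular ensemble and of the irregular ensemble is within \(0.4\%\) of the Shannon limit.

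**Scope**: The converses concern random wiring chosen independently of the measurement function. A hand-designed network can reach the Shannon limit by coding disjoint blocks. For a prescribed function, such as the pool average, or for one read per pool, our formulas are upper bounds on capacity, and we do not claim that they are tight.
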